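\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ex}{\mathcal{E}}
\newcommand{\finp}{\hfill$\square$\bigskip}

\begin{document}

\begin{center}
{\Large \textbf{Least favourable covariance operators in testing for homogeneity of several functional variables}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} The null distributions of many $k$-sample statistics for functional data, including the multiple maximum variance discrepancy (MMVD), depend on infinitely many unknown eigenvalues. We identify the least favourable eigenvalues at the significance levels used in practice. We prove that, at every level up to $10\%$, the upper quantiles of positive Gaussian quadratic forms increase with majorization, and those of independent forms of arbitrary signature are subadditive. This gives valid critical values for the MMVD test from traces alone, even under heteroscedasticity. Under homogeneity they decrease to the exact critical value as eigenvalues are added. For Gaussian functional data, the classical $F$ and Tukey--Kramer tables are shown to be valid in finite samples for every covariance operator.

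\section{Introduction}

Testing for homogeneity of $k$ populations of curves is often done by comparing embeddings of their distributions in a Hilbert space. Makigusa \cite{mak} proposed the maximum variance discrepancy for two samples, and Balogoun and Nkiet \cite{bn} extended it to $k$ samples through the MMVD. They showed that the null limit of their statistic has the form
\begin{equation}\label{S}
S_\lambda=\sum_{p\geqslant 1}\lambda_pQ_p ,
\end{equation}
where the $Q_p$ are independent copies of a known quadratic form in $k$ normal variables and the $\lambda_p$ are the eigenvalues of an unknown covariance operator. They also pointed out that the unknown infinite sequence of weights makes this limit hard to use. The same structure appears in functional analysis of variance (e.g., \cite{cff,sf}) and in repeated measures. The usual remedies are resampling, estimation of the whole spectrum \cite{gretton,mak}, whitening of finitely many components \cite{ozier}, and moment matching \cite{box}. The conservative $F$ test of Geisser and Greenhouse \cite{gg} was derived from the last of these approximations. An exact alternative is to find the weights that maximize the critical value.

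This has been studied when $Q_p$ has a gamma distribution. For the $\chi^2_1$ distribution, Sz\'ekely and Bakirov \cite{sb} proved that a single nonzero weight is least favourable at levels up to $0.215$. For shape $r$, the probability $P(S_\lambda>x)$ is known to increase with $\lambda$ in the majorization order when $x>(r+1/2)\sum_p\lambda_p$ (see \cite{bock,dp,rks}). This region corresponds to levels that tend to zero as the spectrum spreads out. Hallman \cite{hallman} obtained comparisons in a region defined through the modes of auxiliary densities, and Yu \cite{yu} showed that the distribution functions involved may cross more than once. In the $k$-sample problem, however, $Q_p$ is in general not a gamma variable. It has unequal coefficients for the MMVD with unequal sample sizes, it is indefinite for studentized statistics, and it is replaced by a maximum of quadratic forms for pairwise comparisons.

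In this paper, we treat these three situations at fixed conventional levels, whatever the number of samples and the dimension. Section 2 gives a majorization theorem and a subadditivity theorem for quantiles. The latter implies that every quadratic test for real Gaussian observations keeps its level for Gaussian observations in a Hilbert space. Section 3 applies them to the $F$ test, to the Tukey--Kramer procedure and to the MMVD test. Section 4 contains a numerical example. The proofs are given in Section 5.

\section{Comparison of Gaussian quadratic forms}

In this section, we state the two inequalities on which the paper rests. For a real random variable $X$ and $\alpha\in]0,1[$, we put
\[
q_\alpha(X)=\inf\{x:P(X>x)\leqslant\alpha\}.
\]

\begin{definition}
A Gaussian quadratic form is a random variable distributed as $a_0+\sum_{j=1}^Na_jZ_j^2$, where the $a_j$ are real numbers and the $Z_j$ are independent standard normal variables. It is positive if $N\geqslant1$, $a_0=0$ and $a_1,\cdots,a_N>0$.
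\end{definition}

\noindent A \emph{spectrum} is a nonzero, nonincreasing, summable sequence of nonnegative numbers. We write $\lambda\prec\mu$ if $\sum_{p\leqslant h}\lambda_p\leqslant\sum_{p\leqslant h}\mu_p$ for all $h$ and the two total sums are equal. Given a form $Q$, the variable $S_\lambda$ is defined by \eqref{S}.

\begin{thm}\label{maj}
Let $\lambda\prec\mu$ be two spectra.
\begin{enumerate}
\item[(i)] If $Q$ is a positive Gaussian quadratic form and $P(S_\mu>x)\leqslant 1/10$, then $P(S_\lambda>x)\leqslant P(S_\mu>x)$. Hence $q_\alpha(S_\lambda)\leqslant q_\alpha(S_\mu)$ for all $\alpha\leqslant1/10$.
\item[(ii)] Let $Q=\chi^2_m-c\chi^2_\nu$, with independent terms, $m\geqslant2$, $\nu\geqslant9$ and $c>0$. If $P(S_\mu>0)\leqslant1/20$, then $P(S_\lambda>0)\leqslant P(S_\mu>0)$.
\end{enumerate}
\end{thm}

\begin{thm}\label{sub}
Let $X$ and $Y$ be independent Gaussian quadratic forms, with coefficients of arbitrary signs. Then, for all $\alpha\leqslant1/10$,
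\[
q_\alpha(X+Y)\leqslant q_\alpha(X)+q_\alpha(Y).
\]
\end{thm}

\begin{remark}
A restriction on the level is necessary. For $Q=\chi^2_1$ and two nearly equal weights, formula \eqref{der} below shows that Theorem \ref{maj}(i) fails at levels above $e^{-2}\approx0.135$. Theorem \ref{sub} fails at $\alpha=0.22$ for two $\chi^2_1$ variables. We do not determine the best constants.
\end{remark}

\noindent These theorems reduce problems in Hilbert spaces to problems on the real line.

\begin{cor}\label{transfer}
Let $G_1,\cdots,G_k$ be independent centered Gaussian variables in a separable Hilbert space, with covariance operators $\Upsilon_j$ of traces $\tau_j$, and let $A$ be a symmetric $k\times k$ matrix. Assume either that the $\Upsilon_j$ are equal or that $A$ is positive semidefinite. Then, for all $\alpha\leqslant1/10$,
\[
q_\alpha\Big(\sum_{j,\ell}A_{j\ell}\langle G_j,G_\ell\rangle\Big)\leqslant q_\alpha\Big(\sum_{j,\ell}A_{j\ell}\sqrt{\tau_j\tau_\ell}\,Z_jZ_\ell\Big).
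\]
Equality holds when all the $G_j$ lie on the same line.
\end{cor}

\section{Testing for homogeneity}

We first give finite-sample results for Gaussian functional variables, then turn to the MMVD and its computation. For $j\in\{1,\cdots,k\}$, let $X_1^{(j)},\cdots,X_{n_j}^{(j)}$ be an i.i.d. sample from a distribution $\mathbb{P}_j$ on a separable Hilbert space $\mathcal{X}$. The samples are independent, and we put $n=\sum_jn_j$ and $\pi_j=n_j/n$.

\subsection{Gaussian functional variables}

Let $\overline{X}_j$ be the sample means and $\overline{X}$ the overall mean. With $\nu=n-k\geqslant1$, we put
\[
s^2=\frac1\nu\sum_{j=1}^k\sum_{i=1}^{n_j}\|X_i^{(j)}-\overline{X}_j\|^2,\qquad
F=\frac{\sum_{j=1}^kn_j\|\overline{X}_j-\overline{X}\|^2}{(k-1)s^2}.
\]
We denote by $F_{a,b,\alpha}$ the upper $\alpha$-quantile of Fisher's distribution and by $R_k$ the range of $k$ independent standard normal variables. The upper $\alpha$-quantile of the studentized range $R_k/\sqrt{\chi^2_\nu/\nu}$ is $r_{k,\nu,\alpha}$, and $r_{k,\infty,\alpha}=q_\alpha(R_k)$.

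\begin{thm}\label{gauss}
Assume that $\mathbb{P}_j$ is Gaussian with mean $\theta_j$ and covariance operator $\Sigma\neq0$, for $j=1,\cdots,k$.
\begin{enumerate}
\item[(i)] If the $\theta_j$ are equal and $\alpha\leqslant1/10$, then $P(F>F_{k-1,\nu,\alpha})\leqslant\alpha$.
\item[(ii)] If the $\theta_j$ are equal, $k\geqslant3$, $\nu\geqslant9$ and $\alpha\leqslant1/20$, then
\[
P(F>F_{d(k-1),d\nu,\alpha})\leqslant\alpha
\]
for every positive integer $d\leqslant\mathrm{tr}(\Sigma)/\|\Sigma\|_{\mathrm{op}}$.
\item[(iii)] If $\nu\geqslant4$ and $\alpha\leqslant1/10$, then, with probability at least $1-\alpha$, we have for all $j<\ell$
\[
\big\|\overline{X}_j-\overline{X}_\ell-(\theta_j-\theta_\ell)\big\|\leqslant r_{k,\nu,\alpha}\,s\,\sqrt{\frac12\Big(\frac1{n_j}+\frac1{n_\ell}\Big)}.
\]
\end{enumerate}
\end{thm}

\begin{remark}
Equality holds in (i) when $\Sigma$ has rank one, in (ii) when it has exactly $d$ nonzero eigenvalues and they are equal, and in (iii) when it has rank one and the $n_j$ are equal. Part (i) shows that the conservative test of \cite{gg} has size exactly $\alpha$, and (ii) is a rigorous counterpart of Box's correction of the degrees of freedom. Part (iii) extends Hayter's theorem \cite{hayter} to Hilbert spaces. It is distinct from the conjecture of \cite{smf}, which concerns Hotelling statistics.
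\end{remark}

\subsection{Critical values for the MMVD test}

Let $\mathcal{H}$ be the reproducing kernel Hilbert space of a kernel $K$ on $\mathcal{X}$. We make the following assumptions:

\bigskip

\noindent$(\mathscr{A}_1)$ : $K$ is measurable and bounded, and $\mathcal{H}$ is separable;

\medskip

\noindent$(\mathscr{A}_2)$ : $\pi_j\rightarrow\rho_j\in]0,1[$ as $n\rightarrow+\infty$, for every $j$.

\bigskip

\noindent Let $m_j$ and $V_j$ be the mean and the covariance operator of $K(X_1^{(j)},\cdot)$, and $\widehat{m}_j$ and $\widehat{V}_j$ their empirical versions. With the Hilbert--Schmidt norm, the statistic of \cite{bn} is
\[
\widehat{T}_n=\sum_{j=1}^k\sum_{\ell\neq j}\pi_\ell\|\widehat{V}_j-\widehat{V}_\ell\|^2 .
\]
Let $\Upsilon_j$ be the covariance operator of $(K(X_1^{(j)},\cdot)-m_j)^{\otimes2}$ and $\tau_j$ its trace. Let $\widehat{\Upsilon}_j$ be the empirical covariance operator of the $(K(X_i^{(j)},\cdot)-\widehat{m}_j)^{\otimes2}$ and $\widehat{\tau}_j$ its trace. We put
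\[
Q_\pi(y)=\sum_{j=1}^k\sum_{\ell\neq j}\pi_\ell\Big(\frac{y_j}{\sqrt{\pi_j}}-\frac{y_\ell}{\sqrt{\pi_\ell}}\Big)^2,\qquad
\widehat{c}=q_\alpha\Big(Q_\pi\big(\sqrt{\widehat{\tau}_1}Z_1,\cdots,\sqrt{\widehat{\tau}_k}Z_k\big)\Big),
\]
where the quantile is taken with the data held fixed.

Leading eigenvalues can be used to lower the critical value. For a spectrum $\lambda$ with sum $\tau$, we put $\lambda^{[0]}=(\tau,0,\cdots)$ and, for $d\geqslant1$,
\[
\lambda^{[d]}=(\lambda_1,\cdots,\lambda_{d-1},\lambda_d,\cdots,\lambda_d,\eta,0,\cdots),
\]
where $\lambda_d$ is repeated as often as the sum $\tau$ allows and $\eta<\lambda_d$ is the remainder. If $\lambda_d=0$, we put $\lambda^{[d]}=\lambda$. Let $\widehat{\lambda}_p=\sum_j\pi_j\lambda_p(\widehat{\Upsilon}_j)$, and let $\widehat{c}_d$ be the upper $\alpha$-quantile of the finite sum \eqref{S} with weights $\widehat{\lambda}^{[d]}$ and $Q=Q_\pi(Z_1,\cdots,Z_k)$.

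\begin{thm}\label{mmvd}
Assume $(\mathscr{A}_1)$ and $(\mathscr{A}_2)$, that all $\tau_j$ are positive, and that $\alpha\leqslant1/10$.
\begin{enumerate}
\item[(i)] If $V_1=\cdots=V_k$, then $\limsup_nP(n\widehat{T}_n>\widehat{c})\leqslant\alpha$.
\item[(ii)] If $\mathbb{P}_1=\cdots=\mathbb{P}_k$, then $P(n\widehat{T}_n>\widehat{c}_d)$ has a limit $\alpha_d$ for every $d\geqslant0$. Moreover $\alpha_0\leqslant\alpha_1\leqslant\cdots\leqslant\alpha$ and $\alpha_d\rightarrow\alpha$.
\item[(iii)] If the $V_j$ are not all equal, the power of each of these tests tends to $1$.
\item[(iv)] Declare $\mathbb{P}_j\neq\mathbb{P}_\ell$ whenever
\[
\frac{n_jn_\ell}{n_j+n_\ell}\|\widehat{V}_j-\widehat{V}_\ell\|^2>\frac{r_{k,\infty,\alpha}^2}{4}(\widehat{\tau}_j+\widehat{\tau}_\ell).
\]
For any $\mathbb{P}_1,\cdots,\mathbb{P}_k$, the upper limit of the probability of at least one false declaration is at most $\alpha$. Every pair with $V_j\neq V_\ell$ is declared different with probability tending to $1$.
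\end{enumerate}
\end{thm}

\begin{remark}
Part (i) holds on the whole set where the MMVD vanishes, although the observations need not be exchangeable there. Further, $\lambda^{[d]}$ majorizes every spectrum with the same sum and the same first $d$ terms. So the limit of $\widehat{c}_d$ is the smallest critical value that is valid for all these spectra.
\end{remark}

\subsection{Computational aspects}

Let $\Lambda_j$ be the Gram matrix of the $j$-th sample, $H_j=\mathbf{I}_{n_j}-n_j^{-1}\mathbf{1}_{n_j}\mathbf{1}_{n_j}^T$ and $C_j=H_j\Lambda_jH_j$. The nonzero eigenvalues of $\widehat{\Upsilon}_j$ are those of $n_j^{-1}H_j(C_j\circ C_j)H_j$, where $\circ$ is the entrywise product (see \cite{mak}). In particular,
\[
\widehat{\tau}_j=\frac1{n_j}\sum_{i}(C_j)_{ii}^2-\frac1{n_j^2}\sum_{i,r}(C_j)_{ir}^2 .
\]
Thus (i) and (iv) need neither resampling nor the diagonalization of a Gram matrix. For equal sample sizes, $\widehat{c}_0=2(\widehat{\tau}_1+\cdots+\widehat{\tau}_k)\,q_\alpha(\chi^2_{k-1})$.

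\section{A numerical example}

To see how conservative these critical values are, we take $k=3$, equal sample sizes, $\alpha=0.05$ and $\lambda_p=p^{-2}$. Then $Q=6\chi^2_2$ is exponential, and
\[
P(S_\lambda>12x)=2\sum_{j\geqslant1}(-1)^{j-1}e^{-j^2x},
\]
so no simulation is needed. Table 1 shows that the trace alone overestimates the critical value by one third, and that two eigenvalues reduce the excess to about $1\%$.

\begin{table}[h]
\centering
\begin{tabular}{cccc}
\hline
$d$ & $\lambda^{[d]}$ & $q_\alpha(S_{\lambda^{[d]}})/\E(S_\lambda)$ & $\alpha_d$\\
\hline
0 & $(1.645)$ & 3.00 & 0.014\\
1 & $(1,\,0.645)$ & 2.40 & 0.038\\
2 & $(1,\,0.25,\,0.25,\,0.145)$ & 2.27 & 0.048\\
$\infty$ & $\lambda$ & 2.24 & 0.050\\
\hline
\end{tabular}
\caption{Limiting critical values and levels for $\lambda_p=p^{-2}$ and $k=3$.}
\end{table}

\section{Proofs}

We denote by $\xi,\xi',\xi_i$ variables distributed as $Z^2/2$, with density $h(x)=(\pi x)^{-1/2}e^{-x}$, and by $\ex,\ex',\ex''$ standard exponential variables. The terms of a sum of such variables and of a remainder are always independent. We use two elementary facts.

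First, adding $\ex$ to a gamma variable of shape $r$ and scale $1$ multiplies its density by $x/r$. Second, if $a\neq0$, $S$ has density $f$ and $S+a\ex$ has density $f_a$, then
\begin{equation}\label{exp}
f=f_a+af_a',\qquad P(S+a\ex>x)=P(S>x)+af_a(x).
\end{equation}

\subsection{Two lemmas}

\begin{lem}\label{np}
Let $X=\xi+R$, with $R$ arbitrary. If $P(X>0)\leqslant1/10$, then
\[
\E(e^X\mathbf{1}_{X\leqslant0})=P(X+\ex>0)-P(X>0)<0.34 .
\]
\end{lem}

\noindent\textit{Proof.} The equality follows by conditioning on $X$. Writing $\xi=Z^2/2$, the first fact shows that this quantity equals $\E((Z^2-1)\mathbf{1}_{X>0})$. Let $z=1.6448\ldots$ satisfy $P(|Z|>z)=1/10$. We have
\[
(Z^2-1)\mathbf{1}_{X>0}\leqslant(Z^2-z^2)_++(z^2-1)\mathbf{1}_{X>0}.
\]
So the expectation is at most $\E((Z^2-1)\mathbf{1}_{|Z|>z})=\sqrt{2/\pi}\,ze^{-z^2/2}=0.3392\ldots$ \finp

\begin{lem}\label{key}
Let $a>b>0$ and $S=a\xi+b\xi'+R$, with $R$ arbitrary. Let $g$ be the density of $T=S+a\ex+b\ex'$, and assume that $g'(x)=0$.
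\begin{enumerate}
\item[(a)] If $P(S>x)<1/10$, then $P(T>x)<1/2$.
\item[(b)] If $P(S>x)<1/20$ and $S$ can also be written as $a\ex''+R'$, then $P(T>x)<1/4$.
\end{enumerate}
\end{lem}

\noindent\textit{Proof.} The characteristic function of $T$ is $O(|\omega|^{-3})$, so $g$ is of class $C^1$.

\bigskip

\noindent\textbf{First case: $b\leqslant a/9$.} By \eqref{exp}, $P(T>x)=P(S+a\ex>x)+bg(x)$. The gamma density of shape $3/2$ is bounded by $\sqrt{2/(\pi e)}<0.484$, hence $bg(x)<0.054$. Lemma \ref{np}, applied to $(S-x)/a$, gives $P(S+a\ex>x)<0.44$. This proves (a).

In case (b), we have
\[
P(S+a\ex>x)=\E(\ex''\mathbf{1}_{S>x})\leqslant\E(\ex''-\log20)_++\frac{\log20}{20}=\frac{1+\log20}{20}<0.2 .
\]
The gamma density of shape $2$ is bounded by $1/e$, so $bg(x)\leqslant1/(9e)<0.05$. This proves (b).

\bigskip

\noindent\textbf{Second case: $b\geqslant a/9$.} We show that $P(T>x)\leqslant5P(S>x)$, which gives both claims. By scaling, we may take $a=1+\delta$ and $b=1-\delta$. Then $0<\delta\leqslant4/5$ and $\gamma:=\sqrt{ab}\geqslant3/5$.

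Let $f_0$, $\overline{F}_0$ and $g_0$ be the density of $S$, its survival function and the density of $T$ when $R=0$. We claim that
\begin{equation}\label{bessel}
g_0+2g_0'\leqslant2\overline{F}_0 .
\end{equation}
Only arguments $y>0$ need to be considered. Write $a\xi=y(1+\cos\phi)/2$ and $b\xi'=y(1-\cos\phi)/2$. The pair $(y,\phi)\in]0,+\infty[\times]0,\pi[$ has density $(\pi\gamma)^{-1}\exp\{-y(1-\delta\cos\phi)/\gamma^2\}$. Denoting by $I_i$ the modified Bessel functions, we put
\[
z=\delta y/\gamma^2,\qquad A=I_1(z)/I_0(z),\qquad\varepsilon=1-A/\delta .
\]
Then $f_0(y)=\gamma^{-1}e^{-y/\gamma^2}I_0(z)$, $\E(\cos\phi\,|\,y)=A$ and $\E(\sin^2\phi\,|\,y)=A/z$.

The densities of $S+a\ex$, $S+b\ex'$ and $T$ are obtained by weighting with $2\xi$, $2\xi'$ and $4\xi\xi'$. By \eqref{exp}, the first two are $g_0+bg_0'$ and $g_0+ag_0'$. Hence
\[
2g_0+2g_0'=\frac{2z}{\delta}(1-\delta A)f_0,\qquad g_0=\frac{\gamma^2zA}{\delta^2}f_0,
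\]
and therefore $g_0+2g_0'=(z/A)(1-A^2-\varepsilon^2)f_0$. The recurrence $I_0-I_2=2I_1/z$ and the Tur\'an inequality $0\leqslant I_0I_2\leqslant I_1^2$ (see \cite{tn}) give $1-A^2\leqslant2A/z\leqslant1$. It follows that
\begin{equation}\label{b1}
g_0+2g_0'\leqslant2(1-\varepsilon^2)f_0 .
\end{equation}

On the other hand, the addition formula $I_0(z+w)=\sum_{i\in\mathbb{Z}}I_i(z)I_i(w)$ gives $I_0(z+w)\geqslant I_0(z)\{I_0(w)+2AI_1(w)\}$ for $w\geqslant0$. We also have the Laplace transform
\[
\int_0^{+\infty}e^{-t/\gamma^2}I_i(\delta t/\gamma^2)\,dt=\gamma\Big(\frac{\delta}{1+\gamma}\Big)^i .
\]
Integrating $f_0(y+t)$ over $t>0$, we get
\[
\frac{\overline{F}_0}{f_0}\geqslant\gamma\Big(1+\frac{2A\delta}{1+\gamma}\Big)=\gamma+2\gamma(1-\gamma)(1-\varepsilon).
\]
Consequently,
\begin{align*}
\frac{\overline{F}_0}{f_0}-(1-\varepsilon^2)&\geqslant\varepsilon^2-2\gamma(1-\gamma)\varepsilon+(1-\gamma)(2\gamma-1)\\
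&\geqslant(1-\gamma)\{2\gamma-1-\gamma^2(1-\gamma)\}\geqslant0,
\end{align*}
because $\gamma^2(1-\gamma)\leqslant4/27<1/5\leqslant2\gamma-1$. With \eqref{b1}, this proves \eqref{bessel}.

Integrating \eqref{bessel} against the law of $R$ and using $g'(x)=0$ gives $g(x)\leqslant2P(S>x)$. Two applications of \eqref{exp} then give
\[
P(T>x)=P(S>x)+(a+b)g(x)+ab\,g'(x)\leqslant5P(S>x).
\]
\finp

\subsection{Proof of Theorem \ref{maj}}

\noindent\textbf{First step: reduction to the sign of a derivative.} This step follows the method used for gamma variables in \cite{sb,rks,hallman}. Write $Q=\sum_jc_j\xi_j$ with all $c_j\neq0$. Let $\beta=1/10$ in case (i), and let $\beta=1/20$ and $x=0$ in case (ii).

Suppose first that $\lambda$ and $\mu$ have finite support and that $P(S_\mu>x)<\beta$. We can pass from $\mu$ to $\lambda$ by finitely many transfers. Each one moves two weights $u>v$ towards each other, with $du/dt=-1$ and $dv/dt=1$. Let $S$ be the current sum, $\varphi$ its characteristic function, and $g_j$ the density of
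\[
T_j=S+uc_j\ex+vc_j\ex' .
\]
In the interior of a transfer we have $u>v>0$ and
\[
\frac{d\varphi(\omega)}{dt}=-\frac{u-v}{2}\sum_j\frac{c_j^2(i\omega)^2\varphi(\omega)}{(1-i\omega uc_j)(1-i\omega vc_j)} .
\]
Since $\varphi(\omega)=O(|\omega|^{-1})$ locally uniformly in $t$, we may differentiate the inversion formula. This gives
\begin{equation}\label{der}
\frac{d}{dt}P(S>x)=\frac{u-v}{2}\sum_jc_j^2g_j'(x).
\end{equation}
The next two steps show that
\begin{equation}\label{sign}
P(S>x)<\beta\quad\Longrightarrow\quad g_j'(x)\leqslant0\ \textrm{ for all }j .
\end{equation}
As $P(S>x)$ is continuous in $t$ and starts below $\beta$, it is then nonincreasing along all the transfers, which is the required result.

For general spectra, keep the first $N$ terms of $\lambda$, with sum $s_N$, and replace the partial sums of $\mu$ by their minimum with $s_N$. The two finite spectra so obtained are still ordered by $\prec$, and they converge in $\ell^1$ to $\lambda$ and $\mu$. Since $S_\lambda$ and $S_\mu$ have no atoms, the inequality passes to the limit. Finally, the case $P(S_\mu>x)=\beta$ follows by continuity, after slightly increasing $x$ in (i) or $c$ in (ii).

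\bigskip

\noindent\textbf{Second step: proof of \eqref{sign} in case (i).} Suppose that $g_j'(x)>0$. Since $g_j$ vanishes at infinity, there is $x^*>x$ with $g_j'(x^*)=0$. Lemma \ref{key}(a) gives $P(T_j>x^*)<1/2$.

Let $\Phi$ be the standard normal distribution function. The variable $T_j$ is a convex function of a standard Gaussian vector. So Ehrhard's inequality \cite{ehrhard} implies that $\zeta(y)=\Phi^{-1}(P(T_j\leqslant y))$ is concave on $]0,+\infty[$ (see also \cite{kwapien}). We have $\zeta(x^*)>0$ and $\zeta'(x^*)>0$. Hence $g_j'=\Phi'(\zeta)(\zeta''-\zeta\zeta'^2)$ is negative at $x^*$, a contradiction.

\bigskip

\noindent\textbf{Third step: proof of \eqref{sign} in case (ii).} After dividing $Q$ by $2$, each $c_j$ equals $1$ or $-c$. Since $m,\nu\geqslant2$, the variables $S$ and $T=S+u\ex+v\ex'$ have log-concave densities $f$ and $g$. We first show that $g'(0)<0$. Otherwise $g$ attains its maximum $M$ at some $x^*\geqslant0$, and Lemma \ref{key}(b) gives $p:=P(T>x^*)<1/4$.

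Write $T=\sum_ia_i\xi_i$, and let $\widetilde{g}_i$ be the density of $T+a_i\ex$. Weighting with $2\xi_i$ gives $yg(y)=\frac12\sum_ia_i\widetilde{g}_i(y)$. Differentiating and using \eqref{exp}, we get $g+yg'=\frac12\sum_i(g-\widetilde{g}_i)$. The numbers $w_i=\frac12(1-\widetilde{g}_i(x^*)/M)$ are nonnegative, and these two identities at $x^*$ read
\[
\E(T)-x^*=\sum_iw_ia_i,\qquad\sum_iw_i=1 .
\]
Thus $x^*-\E(T)\leqslant L$, where $L=-\min_ia_i$. Now $-T$ has an independent gamma summand of scale $L$ and shape $r=\nu/2\geqslant9/2$. By Stirling's inequality, $LM\leqslant(2\pi(r-1))^{-1/2}\leqslant(7\pi)^{-1/2}$.

Since $g\leqslant M$, we have $\E(x^*-T)_+\geqslant(1-p)^2/(2M)$. Since the survival function of $T$ is log-concave, $P(T>x^*+y)\leqslant pe^{-My/p}$, and so $\E(T-x^*)_+\leqslant p^2/M$. Therefore
\[
\frac{7}{32}<\frac{(1-p)^2}{2}-p^2\leqslant M(x^*-\E(T))\leqslant\frac1{\sqrt{7\pi}} .
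\]
This is impossible, as $7/32>0.218$ and $(7\pi)^{-1/2}<0.214$. So $g'(0)<0$, which settles the indices with $c_j=1$.

If $f$ had a positive mode, then $f$, and hence $g$, would be nondecreasing on $]-\infty,0]$, contradicting $g'(0)<0$. So $f$ is nonincreasing on $[0,+\infty[$. The same is then true of the density of $S-cu\ex-cv\ex'$, which settles the indices with $c_j=-c$. \finp

\subsection{Proof of Theorem \ref{sub}}

We may assume that $X$ and $Y$ are not constant and, after translation, that $P(X>0)=P(Y>0)=\alpha$. We must show that $P(X+Y>0)\leqslant\alpha$.

\bigskip

\noindent\textbf{First step:} We show that $X$ is stochastically dominated by a variable $X^*$ such that, for some $\sigma>0$ and some remainder $R$,
\begin{equation}\label{class}
X^*=\sigma\xi+R,\qquad P(X^*>0)=\alpha,\qquad P(X^*>y)\leqslant\alpha e^{-y/\sigma}\ \ (y\geqslant0).
\end{equation}
Write $X=a_0+\sum_{j\geqslant1}a_j\xi_j$. Let $\theta_0=1/\max_{j\geqslant1}a_j$ if this maximum is positive, and $\theta_0=+\infty$ otherwise. For $\theta\in[0,\theta_0[$, put $u_\theta(y)=e^{\theta y}P(X>y)$. When $\theta>0$, this function is proportional to the density of
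\[
a_0+\sum_{j\geqslant1}\frac{a_j}{1-\theta a_j}\,\xi_j-\frac{\ex}{\theta}.
\]
This law is self-decomposable, and every self-decomposable law is unimodal by Yamazato's theorem \cite{yamazato}. Since $u_\theta(0)=\alpha$, the interval $[0,\theta_0[$ is covered by the two relatively closed sets
\[
\Theta_-=\{\theta:u_\theta\leqslant\alpha\textrm{ on }]-\infty,0]\},\qquad
\Theta_+=\{\theta:u_\theta\leqslant\alpha\textrm{ on }[0,+\infty[\},
\]
and $0\in\Theta_+\setminus\Theta_-$.

If some $\theta$ belongs to both sets, then $P(X>y)\leqslant\alpha e^{-\theta y}$ for all $y$. We take $X^*=(\xi+\xi'+\log\alpha)/\theta$ and $\sigma=1/\theta$. Otherwise $\Theta_+=[0,\theta_0[$ by connectedness. Then $\theta_0$ is finite, since $P(X>0)>0$, and we take $X^*=X$ and $\sigma=1/\theta_0$.

We apply the same argument to $Y$. By symmetry and scaling, we may now assume that $X$ and $Y$ themselves satisfy \eqref{class}, with $\sigma=1$ and $\sigma=s\leqslant1$ respectively. Lemma \ref{np} gives
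\begin{equation}\label{lap}
\E(e^X\mathbf{1}_{X\leqslant0})\leqslant0.34,\qquad\E(e^{Y/s}\mathbf{1}_{Y\leqslant0})\leqslant0.34 .
\end{equation}

\bigskip

\noindent\textbf{Second step: the case $s\geqslant1/2$.} Splitting according to the signs of $X$ and $Y$ and using \eqref{class}, we get
\[
P(X+Y>0)\leqslant\alpha^2+\alpha(1-\alpha)\big\{\E(e^Y\,|\,Y\leqslant0)+\E(e^{X/s}\,|\,X\leqslant0)\big\}.
\]
We have $0.34/(1-\alpha)<0.378$. By \eqref{lap} and Jensen's inequality, the term in braces is at most $0.378^s+0.378\leqslant\sqrt{0.378}+0.378<1$. Hence $P(X+Y>0)\leqslant\alpha$.

\bigskip

\noindent\textbf{Third step: the case $s\leqslant1/2$.} We show that $\xi+Y$ is stochastically smaller than $\xi$. Then $X+Y=\xi+Y+R$ is stochastically smaller than $X$, which ends the proof. For $r>0$, we have $P(\xi+Y>r)-P(\xi>r)=J_+-J_-$, where
\[
J_+=\int_0^rh(r-y)P(Y>y)\,dy,\qquad J_-=\int_0^{+\infty}h(r+y)P(Y\leqslant-y)\,dy .
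\]
By \eqref{class} and the inequality $1/s-1\geqslant1/(2s)$,
\[
\frac{J_+}{h(r)}\leqslant\frac1{10}\int_0^r(1-y/r)^{-1/2}e^{-y/(2s)}\,dy .
\]
The integral is at most $2r$. It is also at most $3s$, because for $z>0$
\[
\int_0^z(1-y/z)^{-1/2}e^{-y}\,dy=e^{-z}\sum_{i\geqslant1}\frac{2i}{2i-1}\frac{z^i}{i!}\leqslant\frac43+\frac23(z-2)e^{-z}<\frac32 .
\]
Putting $t=r/s$, we obtain
\begin{equation}\label{jplus}
J_+\leqslant s\,h(r)\min(0.2\,t,\,0.3).
\end{equation}

Next, let $C=\int_0^{+\infty}h(r+y)e^{-y/s}dy$. As $h$ is decreasing, the law with density $h(r+y)e^{-y/s}/C$ on $]0,+\infty[$ is stochastically smaller than that of $s\ex$. So $\int_0^vh(r+y)\,dy\geqslant C(1-e^{-v/s})$ for all $v\geqslant0$. With \eqref{lap}, this gives
\[
J_-\geqslant C\,\E\big((1-e^{Y/s})\mathbf{1}_{Y\leqslant0}\big)\geqslant0.56\,C .
\]
Moreover, by $1+1/s\leqslant3/(2s)$ and Jensen's inequality,
\[
\frac{C}{h(r)}\geqslant\int_0^{+\infty}(1+y/r)^{-1/2}e^{-3y/(2s)}\,dy\geqslant\frac{2s}{3}\Big(1+\frac2{3t}\Big)^{-1/2}.
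\]
Thus $J_-\geqslant s\,h(r)\kappa(t)$, where $\kappa(t)=0.37\,(1+2/(3t))^{-1/2}$. The function $\kappa$ is increasing, $\kappa(t)/t$ is decreasing, and $\kappa(3/2)=1.11/\sqrt{13}>0.3$. Hence $\kappa(t)\geqslant\min(0.2\,t,\,0.3)$ for all $t>0$, and $J_-\geqslant J_+$ by \eqref{jplus}. \finp

\subsection{Proof of Corollary \ref{transfer}}

Let $Q$ be any Gaussian quadratic form, $\lambda$ a spectrum and $\alpha\leqslant1/10$. Then
\begin{equation}\label{tens}
P(Q>0)\leqslant\alpha\quad\Longrightarrow\quad P(S_\lambda>0)\leqslant\alpha .
\end{equation}
For finite sums this follows from Theorem \ref{sub} by induction, and the general case follows by Fatou's lemma. If the $\Upsilon_j$ are equal, with spectrum $\lambda$, then $\sum A_{j\ell}\langle G_j,G_\ell\rangle$ has the law of $S_\lambda$ with $Q=\sum A_{j\ell}Z_jZ_\ell$. We apply \eqref{tens} to $Q-q_\alpha(Q)$.

Now let $A$ be positive semidefinite. By approximation, we may assume that the expansions $G_j=\sum_p\sqrt{\lambda_{jp}}Z_{jp}e_{jp}$ in unit eigenvectors are finite. Then $\sum A_{j\ell}\langle G_j,G_\ell\rangle$ is the quadratic form in the $Z_{jp}$ with matrix $M\circ N$, where
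\[
M_{jp,\ell q}=A_{j\ell}\sqrt{\lambda_{jp}\lambda_{\ell q}},\qquad N_{jp,\ell q}=\langle e_{jp},e_{\ell q}\rangle .
\]
Here $M$ is positive semidefinite and $N$ is a correlation matrix. By a theorem of Bapat and Sunder \cite{bs}, the eigenvalues of $M\circ N$ are then majorized by those of $M$; in this setting the relation is that of Nielsen and Kempe \cite{nk}. The form with matrix $M$ has the law of $\sum A_{j\ell}\sqrt{\tau_j\tau_\ell}Z_jZ_\ell$. We conclude by Theorem \ref{maj}(i) with $Q=\chi^2_1$. \finp

\subsection{Proof of Theorem \ref{gauss}}

Let $\lambda$ be the spectrum of $\Sigma$ and $\tau$ its sum. When the means are equal, expansion in eigenvectors gives $P(F>t)=P(S_\lambda>0)$ with $Q=\chi^2_{k-1}-t(k-1)\nu^{-1}\chi^2_\nu$. Part (i) follows from \eqref{tens}. Part (ii) follows from Theorem \ref{maj}(ii), since $\lambda$ is majorized by the spectrum made of $d$ terms equal to $\tau/d$.

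For (iii), we replace the range by a quadratic form.

\begin{lem}\label{range}
Let $W=R_k^2/4$ and $D=c\chi^2_\nu$ be independent, with $c>0$ and $\nu\geqslant4$. There is a Gaussian quadratic form $Q$ which is stochastically larger than $W-D$ and satisfies $P(Q>0)=P(W>D)$.
\end{lem}

\noindent\textit{Proof.} Put $\alpha=P(W>D)$, and define $b^*>0$ by $P(D<b^*)=\alpha$. For each $b\in[0,b^*]$ there is a unique $\sigma=\sigma(b)\geqslant0$ such that $P(b+\sigma\xi>D)=\alpha$. It is continuous in $b$ and vanishes only at $b^*$. Put
\[
\Delta_b(y)=P(W>y)-P(b+\sigma\xi>y),\qquad\widetilde{\Delta}_b(x)=\E(\Delta_b(x+D)),
\]
so that $\widetilde{\Delta}_b(0)=0$. Let $B_-$ (resp. $B_+$) be the set of $b$ such that $\widetilde{\Delta}_b(x)>0$ for some $x<0$ (resp. $x>0$). Both sets are relatively open. We show that they are disjoint, that $0\notin B_+$ and that $b^*\notin B_-$. By connectedness, some $b$ then lies in neither set, and $Q=b+\sigma\xi-D$ has the required properties.

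The density of $R_k$ is proportional to $e^{-r^2/4}\psi(r)$, where
\[
\psi(r)=\int e^{-t^2}\{\Phi(t+r/2)-\Phi(t-r/2)\}^{k-2}\,dt .
\]
The function $\psi$ is nondecreasing, and it is log-concave by Pr\'ekopa's theorem. Let $b<b^*$. On $]b,+\infty[$, the logarithm of the ratio of the densities of $W$ and $b+\sigma\xi$ is
\[
\log\psi(2\sqrt{y})+\tfrac12\log(1-b/y)
\]
plus an affine function. It is therefore concave, and positive on an interval at most. So $\Delta_b$, which vanishes at $0$ and at $+\infty$, is successively nonincreasing (on $[0,b]$), nondecreasing, nonincreasing and nondecreasing, some of these pieces being possibly empty. Hence $\{\Delta_b>\eta\}$ is an interval for every $\eta>0$.

Let $f_D$ be the density of $D$. It is a gamma density of shape at least $2$, so the kernel $f_D(y-x)$ is totally positive of order $3$ (see \cite{karlin64}). Such a kernel does not increase the number of sign changes of a bounded function having at most two, and it preserves the order of the signs when this number is unchanged (\cite{karlin68}, Chapter 5). So $\widetilde{\Delta}_b-\eta$ cannot take the signs $+,-,+$ in this order. Taking $\eta$ small shows that $b\notin B_-\cap B_+$.

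For $b=0$ the first piece is absent. If $\Delta_0$ has constant sign, it vanishes, because $\widetilde{\Delta}_0(0)=0$. Otherwise it is nonnegative before some $y_0>0$ and nonpositive after it. For $x>0$, the ratio $f_D(y-x)/f_D(y)$ is nondecreasing in $y>0$, hence
\[
\widetilde{\Delta}_0(x)\leqslant\frac{f_D(y_0-x)}{f_D(y_0)}\,\widetilde{\Delta}_0(0)=0 .
\]
So $0\notin B_+$. Finally, $\Delta_{b^*}$ is nonpositive before $b^*$ and nonnegative after it, and for $x<0$ the same ratio is nonincreasing. The same argument gives $b^*\notin B_-$. \finp

We now prove (iii). Let $\overline{X}_j-\theta_j=\sum_p\sqrt{\lambda_p/n_j}\,Z_{jp}e_p$ be the expansion in eigenvectors of $\Sigma$, and put
\[
W_p'=\max_{j<\ell}\frac{(Z_{jp}/\sqrt{n_j}-Z_{\ell p}/\sqrt{n_\ell})^2}{2(1/n_j+1/n_\ell)} .
\]
Hayter's theorem \cite{hayter} states that $W_p'$ is stochastically smaller than $W=R_k^2/4$, whatever the $n_j$. Further, $r_{k,\nu,\alpha}^2s^2/4=\sum_p\lambda_pD_p$, where each $D_p$ has the law of $D=r_{k,\nu,\alpha}^2\chi^2_\nu/(4\nu)$ and all the $W_p'$ and $D_p$ are independent. Note that $P(W>D)=\alpha$.

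If one of the inequalities in (iii) fails, then $\sum_p\lambda_p(W_p'-D_p)>0$, since a maximum of sums is at most the sum of the maxima. By Lemma \ref{range} and \eqref{tens},
\begin{equation}\label{tk}
P\Big(\sum_p\lambda_p(W_p'-D_p)>0\Big)\leqslant\alpha .
\end{equation}
\finp

\subsection{Proof of Theorem \ref{mmvd}}

We have
\[
\widehat{V}_j=\frac1{n_j}\sum_{i=1}^{n_j}\big(K(X_i^{(j)},\cdot)-m_j\big)^{\otimes2}-(\widehat{m}_j-m_j)^{\otimes2},
\]
and the last term is $O_P(1/n)$. By the central limit theorem in Hilbert spaces, the variables $\sqrt{n_j}(\widehat{V}_j-V_j)$ converge jointly to independent centered Gaussian variables $G_j$ with covariance operators $\Upsilon_j$.

By $(\mathscr{A}_1)$ and the law of large numbers, $\widehat{\tau}_j\rightarrow\tau_j$ and $\widehat{\Upsilon}_j\rightarrow\Upsilon_j$ in Hilbert--Schmidt norm, almost surely. Put $\lambda_p=\sum_j\rho_j\lambda_p(\Upsilon_j)$. Then $\widehat{\lambda}^{[d]}\rightarrow\lambda^{[d]}$ termwise, and also in $\ell^1$ because the sums converge. So $\widehat{c}$ and $\widehat{c}_d$ converge to the corresponding population quantiles. This gives (iii), since $\widehat{T}_n$ has a positive limit in that case.

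If the $V_j$ are equal, then
\[
n\widehat{T}_n\stackrel{\mathscr{D}}{\rightarrow}\sum_{j=1}^k\sum_{\ell\neq j}\rho_\ell\Big\|\frac{G_j}{\sqrt{\rho_j}}-\frac{G_\ell}{\sqrt{\rho_\ell}}\Big\|^2 .
\]
This limit has no atoms, and (i) follows from Corollary \ref{transfer}. If the $\mathbb{P}_j$ are equal, the limit is $S_\lambda$ with $Q=Q_\rho(Z_1,\cdots,Z_k)$, as in \cite{bn}. We have $\lambda\prec\lambda^{[d+1]}\prec\lambda^{[d]}$, and $\lambda^{[d]}\rightarrow\lambda$ in $\ell^1$ as $d\rightarrow+\infty$. So (ii) follows from Theorem \ref{maj}(i).

For (iv), put $r=r_{k,\infty,\alpha}$ and partition the indices into classes of equal distributions. Consider a class $C$ with at least two elements and common trace $\tau$, and put $\alpha_C=P(R_{|C|}>r)\leqslant\alpha$. The proof of \eqref{tk} holds for any positive numbers in place of the $n_j$ and any $\nu\geqslant4$. Applying it to $C$ at level $\alpha_C$ and letting $\nu\rightarrow+\infty$, we get
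\[
P\Big(\max_{j\neq\ell\in C}\frac{\|G_j/\sqrt{\rho_j}-G_\ell/\sqrt{\rho_\ell}\|^2}{1/\rho_j+1/\rho_\ell}>\frac{r^2\tau}{2}\Big)\leqslant\alpha_C .
\]
Distinct classes are independent. So the limiting probability of making no false declaration is at least
\[
\prod_CP(R_{|C|}\leqslant r)\geqslant P(R_k\leqslant r)=1-\alpha .
\]
If $V_j\neq V_\ell$, the statistic of this pair tends to infinity while its threshold converges. \finp

\begin{thebibliography}{99}

\bibitem{bn} A.S.K. Balogoun, G.M. Nkiet, Testing for homogeneity of several functional variables via multiple maximum variance discrepancy, arXiv preprint (2024).

\bibitem{bs} R.B. Bapat, V.S. Sunder, On majorization and Schur products, Linear Algebra Appl. 72 (1985) 107--117.

\bibitem{bock} M.E. Bock, P. Diaconis, F.W. Huffer, M.D. Perlman, Inequalities for linear combinations of gamma random variables, Canad. J. Statist. 15 (1987) 387--395.

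\bibitem{box} G.E.P. Box, Some theorems on quadratic forms applied in the study of analysis of variance problems, I and II, Ann. Math. Statist. 25 (1954) 290--302, 484--498.

\bibitem{cff} A. Cuevas, M. Febrero, R. Fraiman, An anova test for functional data, Comput. Statist. Data Anal. 47 (2004) 111--122.

\bibitem{dp} P. Diaconis, M.D. Perlman, Bounds for tail probabilities of weighted sums of independent gamma random variables, in: Topics in Statistical Dependence, IMS, 1990, 147--166.

\bibitem{ehrhard} A. Ehrhard, Sym\'etrisation dans l'espace de Gauss, Math. Scand. 53 (1983) 281--301.

\bibitem{gg} S. Geisser, S.W. Greenhouse, An extension of Box's results on the use of the $F$ distribution in multivariate analysis, Ann. Math. Statist. 29 (1958) 885--891.

\bibitem{gretton} A. Gretton, K. Fukumizu, Z. Harchaoui, B.K. Sriperumbudur, A fast, consistent kernel two-sample test, Adv. Neural Inf. Process. Syst. 22 (2009).

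\bibitem{hallman} E. Hallman, Extremal bounds for Gaussian trace estimation, arXiv preprint (2024).

\bibitem{hayter} A.J. Hayter, A proof of the conjecture that the Tukey--Kramer multiple comparisons procedure is conservative, Ann. Statist. 12 (1984) 61--75.

\bibitem{karlin64} S. Karlin, Total positivity, absorption probabilities and applications, Trans. Amer. Math. Soc. 111 (1964) 33--107.

\bibitem{karlin68} S. Karlin, Total Positivity, Vol. I, Stanford University Press, 1968.

\bibitem{kwapien} S. Kwapie\'n, A remark on the median and the expectation of convex functions of Gaussian vectors, in: Probability in Banach Spaces 9, Birkh\"auser, 1994, 271--272.

\bibitem{mak} N. Makigusa, Two-sample test based on maximum variance discrepancy, arXiv:2012.00980.

\bibitem{nk} M.A. Nielsen, J. Kempe, Separable states are more disordered globally than locally, Phys. Rev. Lett. 86 (2001) 5184--5187.

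\bibitem{ozier} A. Ozier-Lafontaine, P. Arsenteva, F. Picard, B. Michel, Extending kernel testing to general designs, arXiv:2405.13799.

\bibitem{rks} F. Roosta-Khorasani, G.J. Sz\'ekely, Schur properties of convolutions of gamma random variables, Metrika 78 (2015) 997--1014.

\bibitem{smf} T. Seo, S. Mano, Y. Fujikoshi, A generalized Tukey conjecture for multiple comparisons among mean vectors, J. Amer. Statist. Assoc. 89 (1994) 676--679.

\bibitem{sf} Q. Shen, J. Faraway, An $F$ test for linear models with functional responses, Statist. Sinica 14 (2004) 1239--1257.

\bibitem{sb} G.J. Sz\'ekely, N.K. Bakirov, Extremal probabilities for Gaussian quadratic forms, Probab. Theory Related Fields 126 (2003) 184--202.

\bibitem{tn} V.R. Thiruvenkatachar, T.S. Nanjundiah, Inequalities concerning Bessel functions and orthogonal polynomials, Proc. Indian Acad. Sci. Sect. A 33 (1951) 373--384.

\bibitem{yamazato} M. Yamazato, Unimodality of infinitely divisible distribution functions of class $L$, Ann. Probab. 6 (1978) 523--531.

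\bibitem{yu} Y. Yu, On the unique crossing conjecture of Diaconis and Perlman on convolutions of gamma random variables, Ann. Appl. Probab. 27 (2017) 3893--3910.

\end{thebibliography}

\end{document}
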